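\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1.2in]{geometry}

\title{Non-existence of Sub-optimal Local Maxima in Zero-Sum Stochastic Games: A Single-State Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Wang and Klabjan on zero-sum discounted stochastic games: if the worst-case return of a policy has no feasible ascent direction, then the policy is globally optimal. We give a short, self-contained proof. Given a policy and a better one, we find a single state at which moving toward the better policy raises the worst-case return at a linear rate. The only tool is the geometric series for the value function, and the argument needs no gradient formula, duality or fixed-point theorem. It also establishes subgradient dominance for $s$-rectangular robust Markov decision processes, which Kitamura et al.\ listed as an open problem in 2026.
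\end{abstract}

\section{Introduction}

In competitive reinforcement learning, a policy is commonly judged by the return it earns against its strongest opponent. Adversarial training tries to maximize this worst-case return $F$ through small changes to the policy. As $F$ is in general neither concave nor differentiable, one may fear that training stalls at a poor policy. Wang and Klabjan \cite[Proposition 1]{wk} showed that, with tabular policies, every sub-optimal policy has a feasible ascent direction.

The difficulty is that a policy can have many best responses, and a change that helps against one may hurt against another. The original proof resolves this conflict by differentiating against every pure best response and applying a theorem of alternatives. We instead read the direction off a better policy. At some state, that policy must have a positive one-step advantage against \emph{every} reply. Otherwise the opponent could pick a refutation at each state and play them all together.

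This observation has three consequences. First, it proves the theorem in full in about half a page. Second, it strengthens the statement, since the ascent direction involves only one state and comes with an explicit rate valid along the whole segment. Lastly, it uses neither finiteness nor convexity of the opponent's choices, and so applies to $s$-rectangular robust Markov decision processes (MDPs).

Section 2 reviews earlier work and Section 3 fixes the notation. The proof is in Section 4. Section 5 compares it with existing arguments, and Section 6 concludes.

\section{Related Work}

For a single agent, the global optimality of local policy search is well understood \cite{sg,br,aklm}. These analyses build on the performance difference identity and the mixture update of Kakade and Langford \cite{kl}, and we use both. Equation \eqref{identity} below is their identity, written for an arbitrary baseline. Bhandari and Russo \cite{br} stress that a policy improvement step supplies an ascent direction.

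For two agents, the closest ideas are classical. Strategy iteration, due to Hoffman and Karp \cite{hk} and treated in the discounted case by Rao et al.\ \cite{rcn}, evaluates a policy against a best response and then solves Shapley's one-step matrix game \cite{shapley} at every state. Our update can be viewed as a damped step of this method at one state, in which the better policy replaces the solution of the matrix game. Our Claim 1 is the Bellman optimality condition for the opponent, proved by Howard's policy improvement argument \cite{howard}.

After \cite{wk}, Daskalakis et al.\ \cite{dfg} used gradient dominance for each of the two players to analyze two-timescale policy gradient methods. Related inequalities appear in the study of robust MDPs, including robust versions of the performance difference identity \cite{llz}, \cite[Lemma B.2]{wxhp}. However, gradient dominance against each fixed opponent does not by itself pass to the worst case. Kitamura et al.\ \cite{kit} refute earlier claims to that effect with a robust MDP that has two transition kernels and a sub-optimal strict local optimum. They recover dominance under either of two assumptions. Both can fail in a stochastic game (Section 5.1), and their Table 1 marks the $s$-rectangular case as open.

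The ingredients of our proof are therefore standard. Our contribution is the choice of a single state in Claim 2 and its use as an ascent direction, which makes any analysis of the set of best responses unnecessary.

\section{Preliminaries}

\subsection{Zero-Sum Discounted Stochastic Game}

The game has the following components.
\begin{itemize}
\item \textbf{States:} a finite set $\mathcal S$, with an initial distribution $\mu$ such that $\mu(s)>0$ for all $s$.
\item \textbf{Actions:} nonempty finite sets $\mathcal A^f(s)$ for the maximizing agent and $\mathcal A^g(s)$ for its opponent.
\item \textbf{Rewards and Transitions:} actions $a,b$ at state $s$ give the maximizer the reward $R(s,a,b)$ and lead to state $s'$ with probability $P(s'|s,a,b)$.
\item \textbf{Discount Factor:} a number $\gamma\in[0,1)$.
\end{itemize}
The setting of \cite{wk} is the case where $\mu$ is uniform and $R$ depends only on $s$.

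\subsection{Policies and State Value Functions}

A policy $f=(f_s)_{s\in\mathcal S}$ assigns to each state a distribution $f_s$ on $\mathcal A^f(s)$. An opponent policy $g=(g_s)_{s\in\mathcal S}$ is defined likewise. For mixed actions $x,y$ at $s$, let $R(s,x,y)$ and $P(s'|s,x,y)$ be the averages over independent $a\sim x$ and $b\sim y$. Both are affine in $x$.

Let $R^{f,g}$ be the vector with entries $R(s,f_s,g_s)$, and $P^{f,g}$ the stochastic matrix with entries $P(s'|s,f_s,g_s)$. The state value function and the expected return are
\[
v^{f,g}=\sum_{k\ge0}(\gamma P^{f,g})^kR^{f,g}=(I-\gamma P^{f,g})^{-1}R^{f,g},
\qquad J(f,g)=\mu^Tv^{f,g}.
\]

\subsection{Advantage Function}

Given a baseline $V\in\mathbb R^{\mathcal S}$, the advantage of the pair $(x,y)$ at $s$ is
\[
A_s(x,y)=R(s,x,y)+\gamma\sum_{s'}P(s'|s,x,y)V(s')-V(s).
\]
It is affine in $x$. For any policies $f,g$, the definition of $v^{f,g}$ gives
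\begin{equation}\label{residual}
(I-\gamma P^{f,g})(v^{f,g}-V)=\big(A_s(f_s,g_s)\big)_{s\in\mathcal S}.
\end{equation}
Multiplying on the left by the row vector $d^{f,g}=\mu^T(I-\gamma P^{f,g})^{-1}=\sum_{k\ge0}\gamma^k\mu^T(P^{f,g})^k$ yields
\begin{equation}\label{identity}
J(f,g)-\mu^TV=\sum_s d^{f,g}(s)\,A_s(f_s,g_s).
\end{equation}
Each $\mu^T(P^{f,g})^k$ is a probability vector, and the one with $k=0$ is $\mu^T$. Hence
\begin{equation}\label{weights}
d^{f,g}(s)\ge\mu(s)>0,\qquad \sum_s d^{f,g}(s)=\frac1{1-\gamma}.
\end{equation}

\section{Finding an Ascent Direction at a Single State}

\subsection{Objective Function}

The objective of adversarial training is
\[
F(f)=\min_g J(f,g).
\]
The minimum is attained because $J$ is continuous and the opponent's policies form a compact set. We call $\Delta$ a \emph{feasible strict ascent direction} at $f$ if $f+t\Delta$ is a policy for all small $t>0$ and
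\[
\liminf_{t\downarrow0}\frac{F(f+t\Delta)-F(f)}{t}>0 .
\]
Such a direction in particular increases $F$ for all small $t>0$, so the result below also holds under that weaker notion of ascent.

\subsection{Analysis}

The last sentence of the following statement is the theorem of \cite{wk}.

\medskip\noindent
\textbf{Proposition 1:} Let $f$ and $h$ be policies with $F(h)>F(f)$. There is a state $\sigma$ such that the policy $f^t$, obtained from $f$ by replacing $f_\sigma$ with $(1-t)f_\sigma+th_\sigma$, satisfies
\begin{equation}\label{main}
F(f^t)-F(f)\ \ge\ t\,\mu(\sigma)(1-\gamma)\big(F(h)-F(f)\big)\qquad\text{for all }t\in[0,1].
\end{equation}
Consequently, a policy with no feasible strict ascent direction, and in particular any local maximizer of $F$, is a global maximizer of $F$.

\begin{proof}
Choose $\bar g$ with $J(f,\bar g)=F(f)$, and use the baseline $V=v^{f,\bar g}$ throughout, so that $\mu^TV=F(f)$. Put $\delta=(1-\gamma)\big(F(h)-F(f)\big)>0$.

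\medskip\noindent
\textbf{Claim 1:} $A_s(f_s,y)\ge0$ for every state $s$ and every reply $y$.

\smallskip
By \eqref{residual}, the pair $(f,\bar g)$ has zero advantage at every state. Let $g$ play $y$ at $s$ and follow $\bar g$ elsewhere. Only the term at $s$ remains in \eqref{identity}, so
\[
d^{f,g}(s)\,A_s(f_s,y)=J(f,g)-F(f)\ge0 .
\]
Since $d^{f,g}(s)>0$, the claim follows.

\medskip\noindent
\textbf{Claim 2:} There is a state $\sigma$ with $A_\sigma(h_\sigma,y)\ge\delta$ for every reply $y$.

\smallskip
If not, choose at every state $s$ a reply $g_s$ with $A_s(h_s,g_s)<\delta$. These replies form a policy $g$, and \eqref{identity} and \eqref{weights} give the contradiction
\[
F(h)-F(f)\le J(h,g)-F(f)<\frac{\delta}{1-\gamma}=F(h)-F(f).
\]

\medskip
Now define $f^t$ using this $\sigma$, and let $g$ be any opponent policy. At each $s\ne\sigma$, Claim 1 gives $A_s(f^t_s,g_s)\ge0$. At $\sigma$, the two claims give
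\[
A_\sigma(f^t_\sigma,g_\sigma)=(1-t)A_\sigma(f_\sigma,g_\sigma)+tA_\sigma(h_\sigma,g_\sigma)\ge t\delta .
\]
By \eqref{identity} and \eqref{weights}, $J(f^t,g)-F(f)\ge\mu(\sigma)\,t\delta$. Minimizing over $g$ proves \eqref{main}. Since $f^t=f+t(f^1-f)$, the vector $f^1-f$ is a feasible strict ascent direction at $f$. Every policy that is not a global maximizer therefore has one.
\end{proof}

\subsection{Extension to Robust Markov Decision Processes}

In an $s$-rectangular robust MDP \cite{wkr}, the opponent chooses at each state $s$ an element $y=(r,p)$ of a nonempty compact set $\mathcal U_s$, which need not be convex. This element lists a reward $r(a)$ and a next-state distribution $p(\cdot|a)$ for each action $a$. Set
\[
R(s,x,y)=\sum_a x(a)r(a),\qquad P(s'|s,x,y)=\sum_a x(a)p(s'|a),
\]
and let $g$ range over $\prod_s\mathcal U_s$. These functions are affine in $x$, replies can be chosen independently at different states, and the minimum defining $F$ is attained. We used nothing else about the opponent, so Proposition 1 holds with the same proof.

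Let $L=-F$ be the robust cost. By definition, a Fr\'echet subgradient $\xi$ of $L$ at $f$ satisfies
\begin{equation}\label{subgrad}
L(f')\ge L(f)+\langle\xi,f'-f\rangle-o(\|f'-f\|)\qquad\text{as the policy }f'\text{ tends to }f.
\end{equation}
The next statement is subgradient dominance in the sense of \cite[Definition 3.1]{kit}. Its constant equals the one obtained there for the other classes of robust MDPs.

\medskip\noindent
\textbf{Proposition 2:} In an $s$-rectangular robust MDP, every policy $f$ and every Fr\'echet subgradient $\xi$ of $L$ at $f$ satisfy
\[
L(f)-\min_h L(h)\ \le\ \frac{1}{(1-\gamma)\min_s\mu(s)}\ \max_{f'}\,\langle\xi,f-f'\rangle ,
\]
where $h$ and $f'$ range over all policies.

\begin{proof}
The right side is nonnegative, as $f'=f$ shows. So it suffices to bound $L(f)-L(h)$ when $L(h)<L(f)$. For such $h$, inequalities \eqref{main} and \eqref{subgrad} give
\[
t\,\mu(\sigma)(1-\gamma)\big(L(f)-L(h)\big)\le L(f)-L(f^t)\le t\,\langle\xi,f-f^1\rangle+o(t).
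\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

\section{Comparative Study}

\subsection{A Game with Conflicting Best Responses}

Take $\gamma=1/2$ and the uniform distribution on four states. Three states are absorbing, with rewards $3$, $-1$ and $0$. The fourth state $\sigma$ has reward $0$. There the agents pick a row and a column of
\[
\begin{pmatrix}3&-1\\-1&3\\0&0\end{pmatrix},
\]
and the game moves to the absorbing state whose reward is the chosen entry. For $f_\sigma=(x_1,x_2,x_3)$ we have
\[
F(f)=1+\tfrac14\min(3x_1-x_2,\ 3x_2-x_1).
\]

At $f_\sigma=(0,0,1)$, every opponent policy is a best response. Moving toward the best row against either column strictly decreases $F$. In contrast, the better policy $h_\sigma=(\frac12,\frac12,0)$ has advantage $1$ against every reply, and $F(f^t)=F(f)+t/4$.

The best responses to this $f$ induce different transition kernels. If the first column has probability $q$, the action values at $\sigma$ are $(4q-1,\,3-4q,\,0)$, and no one of these vectors is entrywise below another. Thus the worst-case kernel is not unique, and no action-value function is worst in every entry. Both Assumptions 4.1 and 4.2 of \cite{kit} fail.

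\subsection{Comparison with Existing Proofs}

The proof in \cite{wk} starts from the policy gradient theorem and the existence of pure best responses. It shows that small perturbations create no new pure best responses, turns local optimality into the infeasibility of a linear system at each state, and dualizes these systems. The multipliers define a mixed best response, and two further claims together with the policy improvement theorem show that it forms an equilibrium with $f$. The theorem does not ask for this equilibrium opponent. By not constructing it, we avoid both the differentiation and the duality.

The proof of \cite[Theorem 4.3]{kit} is shorter, but it combines the performance difference identity with Danskin's theorem, the policy gradient theorem and Carath\'eodory's theorem, and by Section 5.1 it does not cover all stochastic games. One could also derive the theorem from strategy iteration, after setting up the Bellman operators of the game with their monotonicity and fixed points. The proof in Section 4.2 consists of three applications of \eqref{identity}, which was itself derived in two lines.

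\section{Conclusion and Future Work}

A sub-optimal policy in a zero-sum discounted stochastic game can always be improved by mixing it, at one suitable state, with any given better policy. This proves the theorem of Wang and Klabjan with an explicit rate, and extends it to $s$-rectangular robust MDPs.

The argument relies on both agents choosing their actions independently across states. For the opponent, the counterexample in \cite{kit} shows that this freedom cannot simply be dropped. For the maximizer, the same is shown by \cite[Example 1]{br}. It would be useful to know how much of \eqref{main} survives for neural network policies, which can make a single-state change only approximately.

\begin{thebibliography}{99}

\bibitem{wk} X. Wang and D. Klabjan. Competitive multi-agent inverse reinforcement learning with sub-optimal demonstrations. arXiv:1801.02124, 2018.

\bibitem{sg} B. Scherrer and M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. In \emph{ECML PKDD}, 2014.

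\bibitem{br} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

\bibitem{aklm} A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{hk} A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. \emph{Management Science}, 12, 1966.

\bibitem{rcn} S. S. Rao, R. Chandrasekaran, and K. P. K. Nair. Algorithms for discounted stochastic games. \emph{Journal of Optimization Theory and Applications}, 11, 1973.

\bibitem{shapley} L. S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem{howard} R. A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

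\bibitem{dfg} C. Daskalakis, D. J. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. In \emph{NeurIPS}, 2020. arXiv:2101.04233.

\bibitem{llz} Y. Li, G. Lan, and T. Zhao. First-order policy optimization for robust Markov decision process. arXiv:2209.10579, 2022.

\bibitem{wxhp} Q. Wang, S. Xu, C. P. Ho, and M. Petrik. Policy gradient for robust Markov decision processes. arXiv:2410.22114, 2024.

\bibitem{kit} T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesv\'ari. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

\bibitem{wkr} W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38, 2013.

\end{thebibliography}

\end{document}
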